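# Measuring the Error of Lost Share Imputations Without Observing Lost Sales

Claude

*Autonomous unpublished manuscript*

We show that the squared error of imputed lost shares can be estimated from a seller's own sales. Customers follow a logit model with a common price coefficient, and the seller applies a random discount in $[-\delta,\delta]$ in each of $T$ time bins. The arrivals and the attraction of the unobserved choices are arbitrary, except that they do not respond to the current discount. When the price coefficient is known, an explicit statistic is exactly unbiased, at every bin size, for the squared error over bins with at least one sale. This holds for any imputation rule that is fixed before the bin and smooth in the discount. If log sales can be forecast with bounded mean squared error, the statistic converges at rate $\delta^{-2}T^{-1/2}$ and compares two rules at rate $\delta^{-1}T^{-1/2}$. Both rates are minimax optimal for small $\delta$. Under our default discount distribution, quadratics are the only continuous functions of the lost share that have an unbiased estimator of finite variance. An unknown price coefficient can be recovered, even for a single product, up to a relative error that is exponentially small in the minimum expected sales per bin.

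*Key words:* Discrete choice model, Lost sales imputation, Unbiased risk estimation, Price experiments, Statistics: Censoring

## 1. Introduction

A seller records its purchases but rarely the customers who leave without buying. Many methods impute the proportion of such customers, called the lost share, and their output drives pricing and assortment decisions. Each method rests on a model of the arrivals or of the competition. When two methods disagree, the seller has no record against which to check them.

Subramanian and Harsha (2021) meet this difficulty when tuning their loss minimization (LM) model, which imputes a lost share for every time bin. They remark that the error in win rates cannot be measured from censored data, and they select the bin width by the error in observed sales instead (Appendix E of their working paper). However, a large market with a low win rate and a small market with a high win rate produce the same sales. We ask whether a seller can measure the bin-by-bin error of its imputations without ever seeing a lost customer, and without trusting any model of arrivals or competitors.

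**Contributions:** The answer is yes if customers respond to price by a logit model and the seller randomly perturbs its prices. We call the resulting estimator an *audit*. Errors are counted in bins with at least one sale, and the first three results take the price coefficient as known.

1. We prove an exact identity that converts any polynomial in the unobserved lost share into an observable statistic with the same mean (Theorem 1). Arrivals and competitor strength may be dependent, nonstationary and adversarial. Zero sales need no adjustment.
2. We determine the minimax rates for measuring one rule's error and for comparing two rules, when discounts are small and log sales have bounded forecast error (Theorem 2). The lower bounds hold for adaptive experiments and arbitrarily large bins.
3. For a family of discount distributions, we characterize the continuous error measures that have an unbiased estimator of finite variance (Theorem 3). No bounded discount distribution yields one for absolute error.
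4. We show that the price coefficient is identified up to an error governed by bins with exactly one sale (Theorem 4). This covers the buy versus no-buy setting.

### 1.1. Background and related literature review

**Estimating lost sales:** Talluri and van Ryzin (2004) and Newman et al. (2014) estimate a logit model together with a constant arrival rate. Vulcano et al. (2012) allow time-varying arrivals but take the market share as an input. Li et al. (2025) address the endogeneity created by revenue management. Subramanian and Harsha (2021) model arrivals with covariates and include competitors whose attributes are observed. Zhang (2024) identifies a parametric market size model in random coefficient demand, and Bugni et al. (2026) derive identified sets without such a model. These papers estimate or bound a demand model. They do not estimate the error of a given, possibly misspecified, imputation.

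The closest work is Xiong et al. (2026), who calibrate a black-box predictor of the no-purchase probability from purchase data. They need no experiment. However, they assume that the outside utility is linear in observed features, that several products are offered, and that the predictor's log-odds is an affine or nearly monotone distortion of the truth. We make none of these assumptions. Table 1 summarizes the comparison.

| Property | Proposed audit | Likelihood methods and LM | Xiong et al. (2026) |
|---|---|---|---|
| Arrivals | Unrestricted | Modeled, or market share given | Not modeled |
| Unobserved choices | Unrestricted attraction | Constant, or explained by attributes | Explained by features |
| Extra input | Random discount | None, or market share | Predictor with structured bias |
| Output | Error of a given imputation | Imputation | Calibrated imputation |

**Table 1** The audit and existing methods for censored choice data.

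**Estimating risk without ground truth:** Unbiased risk estimation is due to Stein (1981), with discrete versions by Hudson (1978). Chen and Lei (2025) give an approximately unbiased version for binomial probabilities. It needs the number of trials, which is the quantity censored here.

We use several classical tools. These are the derivative formula for Bernoulli trials (see Russo 1981), the score weights of average derivative estimation (Stoker 1986), and two-point lower bounds (Tsybakov 2009). Wager and Xu (2021) use small random payment perturbations to estimate gradients in a marketplace. For continuous outcomes, Beran and Hall (1992) recover moments of unobserved slopes, and Hoderlein and Mammen (2007) recover their conditional means. To our knowledge, the exact identity for counts with an unknown number of trials, and its use for lost sales, are new.

## 2. Demand model with unrestricted arrivals and competition

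In bin $t=1,\dots,T$, the seller plans an assortment and prices, and then subtracts a discount $u_t\in[-\delta,\delta]$ from all its prices. A number $n_t\ge0$ of customers arrive. Let $A_t>0$ be the total attraction of the seller's products at the planned prices. Let $V_t>0$ be the total attraction of no-purchase and all competitors. With price coefficient $b>0$, the win rate and the lost share are

$$q_t(u)=\frac{A_te^{bu}}{A_te^{bu}+V_t},\qquad f_t(u)=1-q_t(u).\tag{2.1}$$

We write $f_t=f_t(u_t)$. The seller observes $u_t$ and its total sales $s_t$, but not $n_t$, $A_t$ or $V_t$. Let $\mathcal F_t$ contain the entire past, the current covariates and plans, and $(n_t,A_t,V_t)$.

**Assumption 1.** *Given $\mathcal F_t$ and $u_t$, the sales $s_t$ are binomial with parameters $n_t$ and $q_t(u_t)$.*

**Assumption 2.** *The discount $u_t$ is independent of $\mathcal F_t$. It has density $\rho(u)\propto\cos^{2r}(\pi u/2\delta)$ on $[-\delta,\delta]$, for an integer $r\ge2$.*

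The default is $r=2$. Assumption 1 excludes stock-outs within a bin. Assumption 2 lets traffic and competitors react to the planned prices and to all earlier discounts, but not to the current one. The sequence $(n_t,A_t,V_t)$ is otherwise arbitrary.

An *imputation rule* specifies, before bin $t$, a function $\phi_t(k,u)\in[0,1]$ that is continuously differentiable in $u$. This is the lost share that will be reported if $k$ units sell at discount $u$. An LM forecast fitted to earlier bins is one example. Our target is the realized error

$$R_T(\phi)=\frac1T\sum_{t=1}^Te_t,\qquad e_t=\big(\phi_t(s_t,u_t)-f_t\big)^2\,\mathbf 1\{s_t>0\}.\tag{2.2}$$

Some restriction like the indicator is necessary, because a bin with no arrivals carries no information about $f_t$. The mean squared error over all bins exceeds $R_T(\phi)$ by at most the observed fraction of bins with zero sales.

## 3. Estimation of the imputation error with a known price coefficient

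This section treats $b$ as known. With several products and a specified attraction model, $b$ can be estimated from their relative sales (Newman et al. 2014). Section 4 estimates it from total sales alone.

### 3.1. Proposed estimation method

Consider two markets with Poisson arrivals. In the first, the lost share at the planned prices is always $1/2$. In the second, it is $1/4$ or $3/4$ with equal probability, and traffic adjusts so that mean sales equal those of the first market. At the planned prices, the two sales distributions coincide, as do their first derivatives in price. Yet the imputation $1/2$ is exact in the first market and always wrong by $1/4$ in the second. An audit must therefore use second-order information.

**Formulation:** Consider functions $g(k,u)$ of a count $k\ge0$ and a discount $u$, with $g(0,u)=0$. Define

$$(Dg)(k,u)=-\frac{\partial_u[\rho(u)g(k,u)]}{b\,\rho(u)},\qquad (Lg)(k,u)=k\,[g(k,u)-g(k-1,u)],\tag{3.1}$$

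with $(Lg)(0,u)=0$. The operators commute because they act on different variables. For $i\ge0$, the operator $L+i$ is triangular in $k\ge1$ with diagonal entries $k+i$, and hence invertible. Let

$$M_j=\prod_{i=0}^{j-1}(D+i)(L+i)^{-1}.\tag{3.2}$$

We will see that applying $M_j$ has the same effect on expectations as multiplying by $f_t^j$.

For squared error the resulting statistic is explicit. Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. Let $\kappa_t\ge0$ be any integer sales forecast made before bin $t$, which serves only to reduce variance. Set

$$w_1=-\frac{\rho'}{b\rho},\qquad w_2=\frac{\rho''}{b^2\rho},\qquad \Phi_t(u)=\sum_{i=1}^{s_t}\frac{\phi_t(i,u)}i-\sum_{i=1}^{\kappa_t}\frac{\phi_t(i,u)}i,$$

$$Y_t=w_1(u_t)\Phi_t(u_t)-\Phi_t'(u_t)/b .$$

The audit is $\hat R_T(\phi)=T^{-1}\sum_tZ_t$, where

$$Z_t=\phi_t(s_t,u_t)^2\,\mathbf 1\{s_t>0\}-2Y_t+\big[w_1(u_t)+w_2(u_t)\big]\big(H_{s_t+1}-H_{\kappa_t+1}\big).\tag{3.3}$$

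**Theorem 1.** *Under Assumptions 1 and 2:*

1. *If $1\le j\le r$, $g(0,\cdot)=0$ and $g(k,\cdot)\in C^j[-\delta,\delta]$ for every $k$, then*
$$\mathbb E\big[(M_jg)(s_t,u_t)\mid\mathcal F_t\big]=\mathbb E\big[g(s_t,u_t)f_t^j\mid\mathcal F_t\big].\tag{3.4}$$
2. *For every imputation rule, $\mathbb E[Z_t\mid\mathcal F_t]=\mathbb E[e_t\mid\mathcal F_t]$.*

Appendix A.1 contains the proof. The simplest cases of (3.4) are

$$\mathbb E[f\,\mathbf 1\{s>0\}]=\mathbb E[w_1H_s],\qquad \mathbb E[f^2\mathbf 1\{s>0\}]=\mathbb E[(w_1+w_2)H_{s+1}].\tag{3.5}$$

Harmonic numbers thus take the place of the log sales used in the LM model. Unlike the logarithm, they are defined at zero and give identities that are exact for any number of arrivals.

### 3.2. Accuracy of the proposed estimator

**Assumption 3.** *The rule satisfies $|\partial_u\phi_t|\le1/\delta$, and $\mathbb E[(H_{s_t}-H_{\kappa_t})^2\mid u_t]\le\sigma^2$ for all $t$.*

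The first condition holds for any logit forecast whose price coefficient is at most $4/\delta$ in magnitude. In the second, $\sigma$ is essentially the forecast error of log sales, which involves only observed quantities. We write $\|\cdot\|$ for the root mean square.

**Theorem 2.**

1. *Under Assumptions 1–3 with $r=2$, any two rules $\phi,\psi$ satisfy*
$$\big\|\hat R_T(\phi)-R_T(\phi)\big\|\le\frac1{\sqrt T}\left(\frac{28\sigma}{(b\delta)^2}+\frac{13\sigma}{b\delta}+1\right),\tag{3.6}$$
$$\big\|[\hat R_T(\phi)-\hat R_T(\psi)]-[R_T(\phi)-R_T(\psi)]\big\|\le\frac1{\sqrt T}\left(\frac{12\sigma}{b\delta}+2\right).\tag{3.7}$$
2. *There are absolute constants $c,\sigma_0,T_0>0$ for which the following holds. Let $b\delta\le c$, $T\ge T_0$ and $\mu\ge1$. Fix any adaptive policy for planned prices and discounts in $[-\delta,\delta]$, any rule $\phi$, and any estimator of $R_T(\phi)$. Then in some market satisfying Assumption 1, the root mean square error is at least*
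$$c\min\{1,(b\delta)^{-2}T^{-1/2}\}.$$
*This market has mean sales $\mu$ at the planned prices and meets the forecast condition of Assumption 3 with $\kappa_t=\lceil\mu\rceil$ and $\sigma=\sigma_0$. For the difference between the errors of the constant rules $1/4$ and $3/4$, the same statement holds with the bound $c\min\{1,(b\delta)^{-1}T^{-1/2}\}$.*

The proof is in Appendix A.2. For small $b\delta$ and fixed $\sigma\ge\sigma_0$, the two parts match up to constants once the estimates are truncated to their feasible range. Ranking two methods is therefore strictly easier than measuring the error of either one. The lower bound is uniform in $\mu$, so more customers per bin cannot replace more bins. It also stays bounded away from zero as $\delta\to0$. In this model, the remark of Subramanian and Harsha is thus correct for a seller who does not perturb its prices.

### 3.3. Error measures that can be audited

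Call a function $\ell$ *auditable* if some statistic $Z(s,u)$ has finite variance and satisfies $\mathbb E Z=\mathbb E[\ell(f)\mathbf 1\{s>0\}]$ for every value of $n$ and $A/V$. The statistic may not depend on these values.

**Theorem 3.** *Under Assumption 1:*

1. *With the density of Assumption 2, a continuous $\ell:[0,1]\to\mathbb R$ is auditable if and only if it is a polynomial of degree at most $r$.*
2. *Let the discount have any bounded distribution independent of $\mathcal F_t$, and let $0<\phi<1$. No integrable statistic $Z(s,u)$ is unbiased, for all $n$ and $A/V$, for any of $|\phi-f|\mathbf 1\{s>0\}$, $\;n-s$, or $(n-s)\mathbf 1\{s>0\}$.*

The proof is in Appendix A.3. Under the default density, squared error is essentially the only available criterion. Absolute errors, on which practitioners often rely, have no unbiased estimator.

### 3.4. Model enhancements and extensions

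**Combining methods:** The audit can select among bin widths, loss functions or estimation methods, and it can blend them. Both corollaries below are proved in Appendix A.4.

**Corollary 1.** *Let rules $\phi^1,\dots,\phi^d$ satisfy the conditions of Theorem 2(1), and let $\phi^\alpha=\sum_i\alpha_i\phi^i$ for $\alpha$ in the unit simplex. Minimizing $\hat R_T(\phi^\alpha)$ is a convex quadratic program, and its solution $\hat\alpha$ satisfies*
$$\mathbb E\Big[R_T(\phi^{\hat\alpha})-\min_\alpha R_T(\phi^\alpha)\Big]\le2\sqrt{\frac dT}\left(\frac{12\sigma}{b\delta}+2\right).$$

The benchmark is the blend that the seller would choose if every true lost share were revealed.

**Bounding the number of lost customers:** This number has no unbiased estimator, but its mean lies between two quantities that do.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $\phi_t<1$ be twice continuously differentiable in $u$. Conditional on $\mathcal F_t$, both*
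$$B_1=\mathbb E\,\frac{s_t(f_t-\phi_t^2)}{(1-\phi_t)^2}\qquad\text{and}\qquad B_2=\mathbb E\,\frac{s_t(f_t-\phi_t)^2}{(1-\phi_t)^2}$$
*have unbiased estimators, and $\mathbb E[n_t-s_t]\ge B_1+B_2$. If the win rate is always at least $\epsilon$, then also $\mathbb E[n_t-s_t]\le B_1+B_2/\epsilon$.*

The interval is valid however poor the imputation is, and it shrinks to a point when the imputation is exact.

**The best imputation:** Suppose $(n,A/V)$ is drawn from an unknown distribution, independently of $u$. Averaging Eq. (A.2) below with $G(i)=\mathbf 1\{i\ge k\}$ gives, for any $k\ge1$ of positive probability,
$$\mathbb E[f\mid s=k,u]=\frac{\partial_u\mathbb P(s\ge k\mid u)}{b\,k\,\mathbb P(s=k\mid u)}.$$
The optimal imputation under squared error is therefore determined by the sales distribution alone, in the manner of Robbins (1956). This is a count analogue of the formula of Hoderlein and Mammen (2007).

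## 4. Estimating the price coefficient: scenarios with a single purchase choice

A seller of one product has no relative sales from which to learn $b$. Consider the following statistics, none of which involves $b$:

$$X_{0t}=\frac{\rho'(u_t)}{\rho(u_t)}\mathbf 1\{s_t=0\},\qquad X_{1t}=\frac{\rho'(u_t)}{\rho(u_t)(s_t+1)},\qquad X_{2t}=\frac{\rho''(u_t)}{\rho(u_t)(s_t+1)}.$$

Let $J_i=T^{-1}\sum_t\mathbb E[X_{it}\mid\mathcal F_t]$. We estimate $b$ by $\hat b=\sum_tX_{2t}\big/\sum_tX_{1t}$.

**Theorem 4.** *Under Assumptions 1 and 2 with $r=2$:*

1. *If some $n_t\ge1$, then $J_1>0$ and*
$$b(1-\zeta)\le J_2/J_1\le b,\qquad\text{where }\zeta=J_0/J_1.$$
*If $n_tq_t(-\delta)\ge\mu\ge2$ in every bin, then $\zeta\le2\mu(\mu+1)e^{1-\mu}$.*
2. *Fix $b,\delta,\sigma$ and let Assumption 3 hold. Suppose that, for all $T$, $J_1$ is at least a fixed positive constant and $\zeta\le\zeta_0\le1/2$. Then the audit computed with $\hat b$ differs from $R_T(\phi)$ by at most $8\zeta_0+O_P(T^{-1/2})$.*
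3. *Suppose $n_t\equiv1$ and $A_t/V_t$ is constant. For every $b'>b$, some i.i.d. market with coefficient $b'$ generates data with the same distribution, while $\mathbb E[f_t\mathbf 1\{s_t>0\}]$ is multiplied by $b/b'$.*

The proof, in Appendix A.5, shows that the gap in part 1 comes entirely from bins with exactly one sale. The bound $\zeta$ can itself be estimated from the data. With at least 20 expected sales in every bin, it is below $5\times10^{-6}$. Part 3 shows that $b$ cannot be identified without some condition on the sales volume.

## 5. Auditing competitor shares

The Comp-LM model of Subramanian and Harsha (2021) also imputes the share of a competitor whose price is observed. Let $u_t$ now denote an increase in that price. The competitor's attraction, which is part of $V_t$, is then $C_te^{-bu_t}$, and all other attractions are unaffected. Its share $c$ and the seller's win rate $q$ satisfy
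$$q'=bqc,\qquad c'=-bc(1-c).$$

These are Eqs. (A.1) with $c$ in place of $f$. The proofs of Theorem 1, Theorem 2(1), Corollary 1 and Theorem 4(1–2) use (2.1) only through those equations. Hence these results also hold for imputed competitor shares, provided that the competitor's price changes satisfy Assumption 2. This is a stronger requirement than before, because the seller does not control those changes.

## 6. Key takeaways and limitations

A seller who randomizes its prices can test a lost sales model on the quantity that the model is meant to predict. The audit needs no model of traffic or competition. It does rely on the logit price response with a common coefficient.

The audit also needs many bins, and Theorem 2 shows that this cannot be avoided in the worst case. For $\sigma=0.3$, $b\delta=0.5$ and $T=10^6$, the bounds (3.6) and (3.7) are about $0.042$ and $0.009$. The method is therefore best suited to comparing imputations across many stores and periods. Our results are theoretical, and we have not tested them on field data.

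## Appendix A: Proofs of the results

### A.1. Proof of Theorem 1

**Proof of part 1:** Condition on $\mathcal F_t$ and drop the index $t$. Let $\mathbb E_u$ denote expectation over $s$ at a fixed discount $u$, which is a finite sum. From (2.1),
$$q'=bqf,\qquad f'=-bf(1-f).\tag{A.1}$$

For $n\ge1$ and any sequence $G$, we have $\frac{d}{dq}\mathbb E_u G(s)=n\,\mathbb E[G(\tilde s+1)-G(\tilde s)]$, where $\tilde s$ is binomial with parameters $n-1$ and $q$. Since $nq\,\mathbb P(\tilde s=k-1)=k\,\mathbb P(s=k)$, it follows that
$$\frac d{du}\mathbb E_uG(s)=bf\,\mathbb E_u[(LG)(s)].\tag{A.2}$$
This also holds for $n=0$, when both sides vanish.

Let $h$ be such that each $\rho\,h(k,\cdot)$ is continuously differentiable and vanishes at $\pm\delta$. By (A.1) and (A.2),
$$\frac1b\frac d{du}\big\{f^i\,\mathbb E_u[\rho h]\big\}=\rho\,\mathbb E_u\big[-f^iDh+f^{i+1}Lh-if^i(1-f)h\big].$$
The left side integrates to zero over $[-\delta,\delta]$. Therefore
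$$\mathbb E[f^i(D+i)h]=\mathbb E[f^{i+1}(L+i)h].\tag{A.3}$$

For $0\le i<j$, define
$$h_i=\prod_{l=i+1}^{j-1}(D+l)\prod_{l=i}^{j-1}(L+l)^{-1}g.$$
Each $\rho h_i(k,\cdot)$ is a linear combination of derivatives of order at most $j-1$ of the functions $\rho g(k',\cdot)$, $k'\le k$. As $\rho$ vanishes to order $2r$ at $\pm\delta$, Eq. (A.3) applies to $h_i$. Moreover,
$$Dh_0=M_jg,\qquad (L+i)h_i=(D+i+1)h_{i+1}\ \ (i<j-1),\qquad (L+j-1)h_{j-1}=g.$$
Chaining (A.3) over $i=0,\dots,j-1$ proves (3.4).

**Proof of part 2:** Direct calculation gives
$$L^{-1}g(k,u)=\sum_{i=1}^k\frac{g(i,u)}i,\qquad (L+1)(H_{k+1}-1)=H_k,\qquad LH_k=\mathbf 1\{k>0\}.$$
On functions of $k$ alone, $D$ and $D^2$ act as multiplication by $w_1$ and $w_2$. Hence, when $\kappa=0$,
$$Z=\phi^2\mathbf 1\{s>0\}-2M_1(\phi\mathbf 1\{k>0\})+M_2\mathbf 1\{k>0\},$$
and part 1 gives $\mathbb EZ=\mathbb Ee$. A general $\kappa$ adds a multiple of $w_1+w_2$ and a term of the form $(\rho v)'/\rho$ with $v\in C^1[-\delta,\delta]$. Both have mean zero. □

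### A.2. Proof of Theorem 2

**Proof of part 1:** Let $\theta=\pi u/2\delta$. For $r=2$,
$$w_1=\frac{2\pi}{b\delta}\tan\theta,\qquad w_2=\Big(\frac\pi{2b\delta}\Big)^2(12\tan^2\theta-4).$$
Under $\rho$ we have $\mathbb E\tan^2\theta=1/3$ and $\mathbb E\tan^4\theta=1$. Thus $\|w_1\|\le3.63/(b\delta)$ and $\|w_2\|\le28/(b\delta)^2$.

Each of $|\Phi_t|$, $\delta|\Phi_t'|$ and $|H_{s_t+1}-H_{\kappa_t+1}|$ is at most $|H_{s_t}-H_{\kappa_t}|$. Conditioning on $u_t$ gives $\|Y_t\|\le4.63\sigma/(b\delta)$. Now
$$Z_t-e_t=-2Y_t+(w_1+w_2)(H_{s_t+1}-H_{\kappa_t+1})+\big[\phi_t^2-(\phi_t-f_t)^2\big]\mathbf 1\{s_t>0\}.\tag{A.4}$$
The second term has norm at most $\sigma(\|w_1\|+\|w_2\|)$, and the third is at most 1 in absolute value. By Theorem 1, the variables $Z_t-e_t$ are martingale differences, and hence orthogonal. This proves (3.6).

For two rules the second term cancels. The first is linear in the rule, with $|\phi-\psi|\le1$ and $|\partial_u(\phi-\psi)|\le2/\delta$, so it contributes at most $2(3.63+2)\sigma/(b\delta)$. The third becomes $2(\phi_t-\psi_t)f_t\mathbf 1\{s_t>0\}$. This proves (3.7).

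**Proof of part 2:** Take $j=2$ for the error of one rule and $j=1$ for the difference. Put $v=(1,-2,1)$ if $j=2$ and $v=(-1,0,1)$ if $j=1$. Let $\nu_0$ be uniform on $\{\frac14,\frac12,\frac34\}$, and let $\nu_1=\nu_0+\tau v$ with $0<\tau\le1/6$. Below, $C$ denotes absolute constants.

*The two markets.* In market $a\in\{0,1\}$, draw $x_t$ from $\nu_a$ independently in each bin. Set $V_t=A_tx_t/(1-x_t)$, and draw $n_t$ from the geometric distribution on $\{0,1,\dots\}$ with mean $\mu/(1-x_t)$.

Let $\eta=1-e^{-bu}$. For $b\delta\le1/16$ we have $|\eta|\le2b\delta\le1/8$. Given $x_t=x$ and $u_t=u$, the lost share is $x(1-\eta)/(1-x\eta)$, which is within $|\eta|$ of $x$. The sales are geometric with mean $m=\mu/(1-x\eta)$. Their probabilities are $p_{x\eta}(k)$, where
$$p_y(k)=\frac{(1-y)\mu^k}{(\mu+1-y)^{k+1}}.$$

We may write $s=\lfloor\xi/\ln(1+1/m)\rfloor$ with $\xi$ standard exponential, so that $m\xi\le s+1\le(m+1)(\xi+1)$. Since $|H_k-\ln(k+1)|\le1$ and $m\in[\mu/2,2\mu]$, the forecast condition holds with an absolute constant $\sigma_0$.

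*The data distributions are close.* For complex $|y|\le1/4$ and for real $|y|\le1/8$, respectively,
$$|p_y(k)|\le P_k:=\frac{(5/4)\mu^k}{(\mu+3/4)^{k+1}},\qquad p_y(k)\ge Q_k:=\frac{(7/8)\mu^k}{(\mu+9/8)^{k+1}}.$$
Summing geometric series gives
$$\sum_kP_k=\frac53,\qquad\sum_k\frac{P_k^2}{Q_k}=\frac{25}{14}\cdot\frac{\mu+9/8}{3\mu/8+9/16}<5.$$

Cauchy's estimate gives $|\partial_y^ip_y(k)|\le i!\,8^iP_k$ for $|y|\le1/8$. Since $v$ is a difference of order $j$, the probabilities of $k$ sales in the two markets differ by at most $C\tau(b\delta)^jP_k$. Their chi-square divergence is thus at most $C\tau^2(b\delta)^{2j}$, for every action of the seller.

By the chain rule, the Kullback–Leibler divergence between the two distributions of the observed data is at most $CT\tau^2(b\delta)^{2j}$. Choose
$$\tau=c_1\min\{1,(b\delta)^{-j}T^{-1/2}\},$$
with $c_1$ a small absolute constant. Pinsker's inequality then bounds the total variation distance by $1/2$.

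*The targets are separated.* The target $\Theta$ is the average over $t$ of $\ell_t(s_t,f_t)\mathbf 1\{s_t>0\}$. Here $\ell_t(k,f)=(\phi_t(k,u_t)-f)^2$ if $j=2$, and $\ell_t(k,f)=f-\frac12$ if $j=1$. Let $m_{at}$ be the mean of the $t$-th term in market $a$, given all earlier bins and the seller's decisions in bin $t$. Both $m_{0t}$ and $m_{1t}$ are functions of the observed data.

Replacing $f$ by $x$ and $p_{x\eta}$ by $p_0$ changes $m_{1t}-m_{0t}$ by at most $C\tau|\eta|$. Hence
$$m_{1t}-m_{0t}\ge\tau\sum_{k\ge1}p_0(k)\sum_xv_x\ell_t(k,x)-C\tau b\delta.$$
The inner sum equals $1/8$ if $j=2$ and $1/2$ if $j=1$. Also $\sum_{k\ge1}p_0(k)=\mu/(\mu+1)\ge1/2$. For small $b\delta$, the time averages therefore satisfy $\bar m_1-\bar m_0\ge\tau/32$ on every data path.

For an estimator $\hat\Theta$, let $E$ be the event $|\hat\Theta-\bar m_0|\ge\tau/64$. Outside $E$ we have $|\hat\Theta-\bar m_1|\ge\tau/64$. Since $\mathbb P_0(E)+\mathbb P_1(E^c)\ge1/2$, some market $a$ has $\|\hat\Theta-\bar m_a\|\ge\tau/128$. In that market, orthogonality of martingale differences gives $\|\Theta-\bar m_a\|\le T^{-1/2}$.

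For $c$ small and $T_0$ large we have $\tau\sqrt T\ge256$. It follows that $\|\hat\Theta-\Theta\|\ge\tau/256$, which proves the claim after decreasing $c$ if needed. □

### A.3. Proof of Theorem 3

Rescale the discount so that $b=1$. Let $a=\ln(A/V)$ and $\Lambda(x)=1/(1+e^{-x})$, so that $q=\Lambda(a+u)$. Let $\mathbb E^n$ denote expectation with $n$ arrivals. For any integrable statistic,
$$\mathbb E^1Z-\mathbb E^0Z=\mathbb E\big[q\,\{Z(1,u)-Z(0,u)\}\big],\tag{A.5}$$
$$\mathbb E^2Z-2\mathbb E^1Z+\mathbb E^0Z=\mathbb E\big[q^2\{Z(2,u)-2Z(1,u)+Z(0,u)\}\big].\tag{A.6}$$
For fixed $a$, the win rate is bounded away from 0 and 1. So each $Z(k,\cdot)$ is integrable, and it is square integrable if $Z$ has finite variance.

**Proof of part 1:** For $j\le r$, the statistic $M_j\mathbf 1\{k>0\}$ is a function of $k$ times a combination of the ratios $\rho^{(i)}/\rho$ with $i\le j$. These ratios are square integrable under $\rho$. By Theorem 1, every polynomial of degree at most $r$ is therefore auditable.

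Conversely, let $\ell\not\equiv0$ be continuous and auditable. Put $w=\rho\,[Z(1,\cdot)-Z(0,\cdot)]$ and $G(x)=\Lambda(x)\ell(1-\Lambda(x))$. Then $\int w^2/\rho<\infty$, and (A.5) reads
$$\int w(u)\Lambda(a+u)\,du=\int\rho(u)G(a+u)\,du\qquad\text{for all }a\in\mathbb R.$$
Multiply by $e^{-za}$, with $0<\operatorname{Re}z<1$, and integrate over $a$. Write $\hat w(z)=\int w(u)e^{zu}du$, and similarly $\hat\rho$. Since $\int e^{-zx}\Lambda(x)dx=\pi/\sin\pi z$, we obtain
$$m(z):=\frac{\hat w(z)}{\hat\rho(z)}=\ell(0)+\frac{\sin\pi z}\pi\int e^{-zx}\big[G(x)-\ell(0)\Lambda(x)\big]dx.\tag{A.7}$$

Integrating by parts twice and inducting on $r$ gives
$$\hat\rho(z)=\frac{c_r\sinh\delta z}{z\prod_{j=1}^r\big(z^2+(j\pi/\delta)^2\big)},\qquad c_r\ne0.$$
Thus $m$ is meromorphic, with at most simple poles, all on the imaginary axis.

The bracket in (A.7) is $O(e^x)$ as $x\to-\infty$. By continuity of $\ell$, it tends to zero as $x\to+\infty$. Hence $\varepsilon\,m(\varepsilon+\mathrm iy)\to0$ as $\varepsilon\downarrow0$, for every real $y$. All residues therefore vanish, and $m$ is entire.

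On the circles $|z|=(N+\frac12)\pi/\delta$, $N\in\mathbb N$, we have $|\sinh\delta z|\ge c'e^{\delta|\operatorname{Re}z|}$ for a constant $c'>0$. Also $|\hat w(z)|\le e^{\delta|\operatorname{Re}z|}\int|w|$. So $m=O(|z|^{2r+1})$ on these circles, and $m$ is a polynomial by Cauchy's estimates. At the points $z=\mathrm i(N+\frac12)\pi/\delta$, the Riemann–Lebesgue lemma improves the bound to $o(|z|^{2r+1})$. The degree $d$ of $m$ is thus at most $2r$.

The derivatives of $\rho$ of order below $2r$ vanish at $\pm\delta$. Uniqueness of Laplace transforms now gives
$$w=m(-\partial)\rho\quad\text{a.e.},\qquad G=m(\partial)\Lambda.$$
Near $u=\delta$, the first equation shows that $w^2/\rho$ has exact order $(\delta-u)^{2r-2d}$. Its integrability forces $d\le r$. By (A.1) and induction, $\Lambda^{(j)}/\Lambda$ is a polynomial of degree at most $j$ in $1-\Lambda$. The second equation then shows that $\ell$ is a polynomial of degree at most $r$.

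**Proof of part 2:** Suppose $Z$ is unbiased for the absolute error. By (A.5), the function $F(a)=\mathbb E[q\,|\phi-f|]$ is an integral of $\Lambda(a+u)$ against a finite signed measure with bounded support. It is therefore real analytic. For large $a$ it equals the analytic function $\mathbb E[q(\phi-f)]$, so the two agree for all $a$. But the latter is negative for sufficiently negative $a$, a contradiction.

For the target $n-s$, the left side of (A.5) is $\mathbb E[1-q]$. It tends to 1 as $a\to-\infty$, while the right side tends to 0.

For the target $(n-s)\mathbf 1\{s>0\}$, the left side of (A.6) is $2\mathbb E[q(1-q)]$. It has exact order $e^a$ as $a\to-\infty$, while the right side is $O(e^{2a})$. □

### A.4. Proofs of Corollaries 1 and 2

In (3.3), the first term is a convex quadratic in $\alpha$ and the others are affine. By (A.4), the function $\Delta(\alpha)=\hat R_T(\phi^\alpha)-R_T(\phi^\alpha)$ is affine. Let $\Delta_i$ be its value at the $i$-th vertex. The excess error of $\hat\alpha$ is at most
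$$\max_i\Delta_i-\min_i\Delta_i\le2\Big(\sum_i(\Delta_i-\Delta_1)^2\Big)^{1/2}.$$
Taking expectations and using (3.7) proves Corollary 1.

The quantities $B_1$ and $B_2$ are expectations of polynomials in $f$ of degree at most two, whose coefficients vanish at $s=0$. Theorem 1 provides their unbiased estimators. Furthermore, $\mathbb E_u[n-s]=nf=\mathbb E_u[s]\,f/(1-f)$, and
$$\frac f{1-f}=\frac{f-\phi^2}{(1-\phi)^2}+\frac1{1-f}\cdot\frac{(f-\phi)^2}{(1-\phi)^2}.$$
Multiply by $s$ and take expectations. The factor $1/(1-f)$ is at least 1, and it is at most $1/\epsilon$ when the win rate is at least $\epsilon$. This proves Corollary 2. □

### A.5. Proof of Theorem 4

**Proof of part 1:** Let $\bar{\mathbb E}$ denote the time average of the conditional expectations given $\mathcal F_t$. For $h(k)=k/(k+1)$,
$$Lh=\frac{\mathbf 1\{k>0\}}{k+1},\qquad(L+1)h=\mathbf 1\{k>0\},\qquad L(L+1)h=\mathbf 1\{k=1\}.$$
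Apply (3.4) to $g=Lh$ with $j=1$, and to $g=\mathbf 1\{k=1\}$ with $j=1,2$. Since $w_1$ and $w_2$ have mean zero, this gives
$$J_1=b\,\bar{\mathbb E}\,\frac{f\mathbf 1\{s>0\}}{s+1},\qquad J_0=b\,\bar{\mathbb E}[f\mathbf 1\{s=1\}],\qquad bJ_1-J_2=b^2\,\bar{\mathbb E}[f^2\mathbf 1\{s=1\}].$$
Hence $J_1>0$ and $0\le bJ_1-J_2\le bJ_0$, which is the first claim.

Now fix a bin and a discount with $m=nq\ge\mu\ge2$. Then $\mathbb P(s=1)=m(1-q)^{n-1}\le me^{1-m}$. By Jensen's inequality,
$$\mathbb E_u\frac{\mathbf 1\{s>0\}}{s+1}\ge\frac1{m+1}-e^{-m}\ge\frac1{2(m+1)}.$$
The ratio of the two quantities is at most $2m(m+1)e^{1-m}$, which is decreasing for $m\ge2$. Weighting both by $f$ and averaging gives the bound on $\zeta$.

**Proof of part 2:** Let $W_{it}=w_i(u_t)(H_{s_t+1}-H_{\kappa_t+1})$. The variables $X_{it}$, $Y_t$ and $W_{it}$ have bounded second moments. Their time averages, denoted by bars, are therefore within $O_P(T^{-1/2})$ of the averages of their conditional means. In particular,
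$$\lambda:=b/\hat b=\lambda_0+O_P(T^{-1/2}),\qquad\lambda_0=bJ_1/J_2\in[1,1+2\zeta_0].$$

Using $\hat b$ in place of $b$ changes the audit by
$$(\lambda-1)\big[(\lambda+1)(\bar W_1+\bar W_2)-\lambda\bar W_1-2\bar Y\big].$$
By Theorem 1, the conditional means of $W_{1t}+W_{2t}$, $W_{1t}$ and $Y_t$ equal those of $f^2\mathbf 1\{s>0\}$, $fs/(s+1)$ and $\phi f\mathbf 1\{s>0\}$. All three lie in $[0,1]$. The change is thus at most $(\lambda_0-1)(\lambda_0+2)+O_P(T^{-1/2})$ in absolute value, and $(\lambda_0-1)(\lambda_0+2)\le8\zeta_0$. Combining this with (3.6) proves the claim.

**Proof of part 3:** We use the self-decomposability of the logistic distribution (compare Cardell 1997). Let $\gamma=b/b'$. A standard logistic variable $\xi$ has characteristic function $\chi(y)=\prod_{j\ge1}(1+y^2/j^2)^{-1}$. Hence
$$\frac{\chi(y)}{\chi(\gamma y)}=\prod_{j\ge1}\Big(\gamma^2+\frac{1-\gamma^2}{1+y^2/j^2}\Big).$$
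Each factor is a characteristic function and the limit is continuous, so the ratio is the characteristic function of some variable $\omega$. Thus $\xi$ has the distribution of $\gamma\xi+\omega$, with $\omega$ independent of $\xi$. It follows that
$$\Lambda(a+bu)=\mathbb E\,\Lambda\big((a-\omega)/\gamma+b'u\big).$$

A market with coefficient $b'$, $n_t\equiv1$ and independent values $\ln(A_t/V_t)=(a-\omega_t)/\gamma$ therefore generates the same data distribution. By (3.5), the price coefficient times $\mathbb E[f\mathbf 1\{s>0\}]$ equals $-\mathbb E[H_s\rho'/\rho]$, which is the same in both markets. □
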